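# Characterizing Semidefinite Prices in Discrete Markets: Two Binary Decisions Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prices in a market with discrete decisions can be defined as derivatives of the optimal value of a semidefinite programming (SDP) relaxation. This value function is known to be semialgebraic in demand. We determine exactly which functions arise: all semialgebraic, lower semicontinuous functions that are bounded on a compact domain. The true cost and the value of the linear relaxation can be prescribed at the same time, subject only to the natural ordering of the three. Two binary variables suffice when the true cost is convex, whereas with one the relaxation is exact. The construction can be carried out in a single-period unit commitment model. Hence, in networks with two nonconvex generators, the SDP price can follow any polynomial curve almost everywhere while the optimality gap is arbitrarily small. In such networks, approximating the price is also PosSLP-hard, although the market can be cleared in polynomial time. Finally, with two binary variables, the dual SDP has an optimal solution only if the relaxation is exact or no stronger than the linear relaxation.

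## 1. Introduction

Most pricing rules for markets with indivisibilities charge the marginal cost of a convex substitute for the clearing problem. In electricity markets, the clearing problem is unit commitment (UC) and the substitute is usually a linear program (LP). The possible price curves are then easy to describe. The fixed-binary price is a step function of load, and the convex hull price is a nondecreasing step function.

Guo et al. (2026) use a stronger substitute, the doubly nonnegative relaxation, and differentiate its value with respect to demand. This relaxation contains the square of every balance equation, so its value need not be convex. They prove that it is semialgebraic along demand paths, and thus has finitely many points of nondifferentiability. We ask the converse question: *which functions are value functions of this relaxation?* The answer determines which guarantees can follow from the pricing rule alone.

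We make three contributions. First, we characterize all triples formed by the LP value, the SDP value, and the true cost of a market (Theorem 1). The main step shows that two binary variables, through linear inequalities alone, can make the relaxation enforce an arbitrary matrix inequality. Second, we realize these triples in direct current UC (DCUC) with one period (Theorem 2), and we derive consequences for the shape and computation of prices. Third, we show that an optimal dual solution, when one exists, always yields the prices of an LP with some binary variables fixed (Theorem 3).

Section 2 describes the relaxation. Section 3 proves the characterization, and Section 4 transfers it to DCUC. Section 5 gives the implications for pricing. The remaining proofs are in the Appendix.

### 1.1. Literature Review

Three lines of work are relevant: (i) conic pricing, (ii) representability of value functions, and (iii) hardness of relaxations.

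First, fixed-binary pricing is due to O'Neill et al. (2005), and convex hull pricing is developed by Gribik et al. (2007). Guo, Bodur, and Taylor (2026) obtain prices from the completely positive reformulation of Burer (2009). Its SDP relaxation underlies Guo et al. (2026), the work closest to ours. Ghosh et al. (2026) identify the marginal copositive price with the gradient of the true cost, and note that the SDP price agrees with it when the gap vanishes. Theorem 3(a) recovers this observation. Cifuentes et al. (2024) give an instance in which the copositive dual is not attained. We give a general necessary condition for attainment of the semidefinite dual.

Second, Blair and Jeroslow (1982) characterize the value functions of integer programs. Bolte et al. (2024) represent every lower semicontinuous, locally bounded semialgebraic function by a polynomial bilevel program. Their lower level is either nonconvex or posed over a general compact convex semialgebraic set. Such sets need not have semidefinite representations (Scheiderer 2018), so their result does not provide an SDP. On compact domains, we obtain the same functions from one standard relaxation of mixed-binary *linear* programs. In spirit, our result resembles the Sonnenschein–Mantel–Debreu theorem on excess demand (Debreu 1974).

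Third, Průša and Werner (2015) show that a standard LP relaxation is as hard as general linear programming, using instances with a growing number of discrete variables. Tarasov and Vyalyi (2008) reduce the comparison of arithmetic circuits to exact SDP feasibility. O'Donnell (2017) points out that even approximate solution of sum-of-squares relaxations raises bit-complexity difficulties. Our hardness result holds for constant error and two binary variables, where the unrelaxed problem amounts to four LPs.

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $\min\emptyset=+\infty$. The *lower boundary* of a nonempty compact set $\mathcal S\subset\mathbb R^m\times\mathbb R$ is the function $d\mapsto\min\{t:(d,t)\in\mathcal S\}$. We call this function

- *polyhedral* if $\mathcal S$ is a polytope;
- *piecewise polyhedral with $k$ pieces* if $\mathcal S$ is a union of $k$ nonempty polytopes;
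- *compactly semialgebraic* if $\mathcal S$ is semialgebraic.

The last class consists exactly of the semialgebraic, lower semicontinuous functions that are bounded on a nonempty compact domain and equal $+\infty$ elsewhere. We use Bochnak et al. (1998) for standard facts about semialgebraic sets.

## 2. Background

This section states the relaxation and then gives a description of it that does not depend on coordinates.

### 2.1. Semidefinite Relaxation of a Market

A *market* consists of a polytope $\mathcal P\subset\mathbb R^m\times\mathbb R^n$, an affine cost $c(x)$, and a set $\mathcal B\subseteq[n]$ such that $0\le x_i\le1$ on $\mathcal P$ for $i\in\mathcal B$. For a demand vector $d\in\mathbb R^m$, let $\mathcal P(d)=\{x:(d,x)\in\mathcal P\}$ and

$$V(d)=\min\{c(x):x\in\mathcal P(d),\ x_i\in\{0,1\}\ \forall i\in\mathcal B\}.$$

We assume that $V$ is finite somewhere. Dropping integrality gives $V^{\rm LP}(d)$.

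After shifting variables and adding slacks, $\mathcal P(d)=\{x\ge0:a_j^\top x=b_j(d)\ \forall j\}$, where each $b_j$ is affine. Let $U_i>0$ be an upper bound for $x_i$ on $\mathcal P$. The relaxation of Guo et al. (2026) is

$$V^{\rm SDP}(d)=\min\ c(x)\quad\text{s.t.}\quad a_j^\top x=b_j(d),\quad a_j^\top Xa_j=b_j(d)^2\quad\forall j,\tag{1a}$$

$$X_{ii}=x_i\ \ (i\in\mathcal B),\qquad X_{ii}\le U_i^2\ \ (i\notin\mathcal B),\qquad Y=\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq0,\qquad Y\ge0.\tag{1b}$$

We call $\nabla V^{\rm SDP}(d)$ the *SDP price*. Let $\gamma_j$ and $\omega_j$ be the multipliers of the two equations in (1a). An optimal dual solution defines the *dual price*

$$\sum_j r_j\nabla b_j,\qquad r_j=\gamma_j+2b_j(d)\,\omega_j.\tag{2}$$

The two prices agree whenever both exist (Guo et al. 2026, Corollary 1). Section 5.3 examines the existence of dual prices.

### 2.2. Pseudo-Expectations

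Consider a polytope with designated binary coordinates. A *pseudo-expectation* on it is a linear functional $L$ on polynomials of degree at most two that satisfies:

- $L(1)=1$, and $L(u^2)\ge0$ for every affine $u$;
- $L(uv)\ge0$ for all affine $u,v$ that are nonnegative on the polytope;
- $L(x_i^2)=L(x_i)$ for every binary coordinate.

Call an affine function $u$ *null* if $L(u^2)=0$. By Cauchy–Schwarz, $L(uv)=0$ then holds for all affine $v$. Every affine function that vanishes on the polytope is null. The next two lemmas are standard; see Hou et al. (2025) for the first and Lovász and Schrijver (1991) for the argument behind the second.

**Lemma 1 (Coordinate-free form).** *The product condition need only be checked on the defining inequalities of the polytope and the constant $1$. Moreover, $V^{\rm SDP}(d)$ is the minimum of $L(c)$ over pseudo-expectations on $\mathcal P(d)$.*

**Lemma 2 (Conditioning).** *Let $L$ be a pseudo-expectation on $\mathcal P(d)$, and let $z$ be a binary coordinate or the constant $0$. If every binary coordinate differs from one of $0,1,z,1-z$ by a null function, then $L(c)\ge V(d)$. In particular, $V^{\rm SDP}=V$ when $|\mathcal B|\le1$.*

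## 3. Value Functions of the Semidefinite Relaxation

In this section, we prove our main result.

**Theorem 1 (Characterization).** *Let $g,f,h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$. There is a market with*

$$V^{\rm LP}=g,\qquad V^{\rm SDP}=f,\qquad V=h$$

*if and only if $g$ is polyhedral, $f$ is compactly semialgebraic, $h$ is piecewise polyhedral, and $g\le f\le h$. If $h$ has $k$ pieces, then $k+1$ binary variables suffice.*

Every compactly semialgebraic $f$ lies between two polyhedral functions, so it arises with two binary variables. By Lemma 2, two is the least possible number.

Squaring the demand enlarges even the class of *convex* value functions. If the right-hand sides of an SDP are affine in $d$, then the domain of its value function is a projected spectrahedron. By Scheiderer (2018), this excludes some compact convex semialgebraic domains, all of which Theorem 1 allows.

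The proof has three parts. Section 3.1 enforces a matrix inequality with two binary variables, Section 3.2 represents $f$ by such an inequality, and Section 3.3 assembles the market.

### 3.1. Enforcing Matrix Inequalities With Two Binary Variables

Put $\chi=(2z_1-1,\,2z_2-1)$ for binary variables $z_1,z_2$. If these are independent fair bits, then $\mathbb E[(1+e^\top\chi)(1+e'^\top\chi)]=1+e^\top e'$. For unit vectors $e,e'$, this vanishes only when $e'=-e$. We can therefore perturb many inequalities $1+e^\top\chi\ge0$ at once, and only the products of opposite inequalities will constrain the perturbations. Each diameter of the circle can carry its own constraint.

**Proposition 1 (Two-variable simulation).** *Let $\mathcal Q$ be a nonempty polytope, and let $M(y)$ be a symmetric matrix of polynomials of degree at most two. There is a polytope $\mathcal R$ in variables $(y,\xi,z_1,z_2)$, with binary coordinates $z_1,z_2$, such that:*

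*(a) $\mathcal R$ projects onto $\mathcal Q$, and its points satisfy $|\chi_i|\le1$ and $|\chi_1|+|\chi_2|\le3/2$;*

*(b) every pseudo-expectation on $\mathcal R$ satisfies $L(M)\succeq0$, where $L$ is applied entrywise;*

*(c) if $\bar y\in\mathcal Q$ and $M(\bar y)\succeq0$, then some pseudo-expectation on $\mathcal R$ makes every coordinate of $y-\bar y$ null.*

*For rational data, $\mathcal R$ can be constructed in polynomial time.*

*Proof.* **Step 1: Reduction to pairs of small affine functions.** Introduce a variable $\rho_i$ for each row of $M$. The matrix $(L(\rho_i\rho_j))$ is positive semidefinite. For (b), it therefore suffices to enforce $L(q)\ge0$ for all the quadratics

$$q=\pm\big(\rho_i\rho_j-M_{ij}(y)\big).$$

Write each $q$ as $\sum_{l=1}^r u_lv_l$ with $u_l,v_l$ affine. Introduce variables $w_1,\dots,w_{r-1}$ for this $q$, and set $w_r=-\sum_{l<r}w_l$. It now suffices to enforce $L(uv-w)\ge0$ for each triple $(u,v,w)=(u_l,v_l,w_l)$.

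Let $\varepsilon\in(0,1]$, to be fixed below. For each triple, introduce variables $\zeta,\zeta'$, put $\psi=u+v+\varepsilon^2w$, and form the four pairs

$$(\varepsilon^2u\pm\varepsilon\zeta,\ \ \varepsilon^2v\pm\varepsilon\zeta'),\qquad(-\varepsilon^2\psi\pm\varepsilon\zeta,\ \ \mp\varepsilon\zeta').$$

On these pairs, the function $\Phi(\alpha,\beta)=\alpha+\beta+\alpha\beta$ takes the values

$$\begin{aligned}&\varepsilon^2(u+v)+\varepsilon^4uv+\varepsilon^2\zeta\zeta'\ \pm\ \big[\varepsilon(\zeta+\zeta')+\varepsilon^3(u\zeta'+v\zeta)\big],\\&-\varepsilon^2\psi-\varepsilon^2\zeta\zeta'\ \pm\ \big[\varepsilon(\zeta-\zeta')+\varepsilon^3\psi\zeta'\big].\end{aligned}\tag{3}$$

These four values sum to $2\varepsilon^4(uv-w)$. List all the pairs as $(\alpha_j,\beta_j)$, $j\in[J]$, and collect all new variables in $\xi$. Then (b) follows once we enforce $L(\Phi(\alpha_j,\beta_j))\ge0$ for every $j$.

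**Step 2: A random point for part (c).** Let $\bar y\in\mathcal Q$ satisfy $M(\bar y)\succeq0$. Set $y=\bar y$, and let $\rho$ be a centered Gaussian vector with covariance $M(\bar y)$. Then $\mathbb Eq=0$ for each $q$, so we may set $w_l=\mathbb E[u_lv_l]$. For each triple, let $\zeta$ be an independent uniform sign and let $\zeta'=-\mathbb E[\psi]\,\zeta$.

The brackets in (3) have mean zero, and $\mathbb E[\zeta\zeta']=-\mathbb E\psi$. Hence

$$\mathbb E\,\Phi(\alpha_j,\beta_j)=0\qquad\forall j\in[J].\tag{4}$$

Since $\mathcal Q$ is bounded, there is a constant $C\ge1$, independent of $\bar y$ and $\varepsilon$, such that every $\alpha_j$, $\beta_j$, and $\varepsilon\xi_i$ has root mean square at most $C\varepsilon$. Enlarge $C$ so that also $|\alpha_j|,|\beta_j|\le C\varepsilon$ whenever $y\in\mathcal Q$ and $\xi=0$.

**Step 3: The polytope.** Choose $2J$ distinct angles $\vartheta_j,\vartheta'_j\in(0,\pi/2)$, and let

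$$\mathcal E_j=\{(\cos\vartheta_j,\pm\sin\vartheta_j),\ (-\cos\vartheta'_j,\pm\sin\vartheta'_j)\}.$$

Define $\mathcal R$ by $y\in\mathcal Q$ and, for all choices of signs,

$$1\pm\varepsilon\xi_i\ge0,\qquad1\pm\chi_i\ge0,\qquad1\pm\tfrac23\chi_1\pm\tfrac23\chi_2\ge0,\tag{5a}$$

$$1+e^\top\chi+\alpha_j\ge0,\qquad1-e^\top\chi+\beta_j\ge0\qquad\forall j\in[J],\ e\in\mathcal E_j.\tag{5b}$$

Each inequality in (5) has the form $1+e^\top\chi+\alpha\ge0$ with $\|e\|\le1$, and no unit vector occurs twice. Let $\delta\in(0,1]$ be the minimum of $1+e^\top e'$ over all pairs of these vectors, other than pairs of opposite unit vectors. Fix $\varepsilon=\delta/(3C)$.

For any $y\in\mathcal Q$, the point with $\xi=0$ and $\chi=0$ satisfies (5). This proves (a).

**Step 4: Proof of (b).** Multiply the two inequalities in (5b). Since $L(\chi_i^2)=1$ and $\|e\|=1$, we obtain

$$L(\Phi(\alpha_j,\beta_j))-2e_1e_2\,L(\chi_1\chi_2)+e^\top L\big((\beta_j-\alpha_j)\chi\big)\ge0.$$

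Give weight $\cos\vartheta'_j$ to the first two vectors of $\mathcal E_j$, and weight $\cos\vartheta_j$ to the other two. The weighted sums of $e$ and of $e_1e_2$ both vanish. Thus $L(\Phi(\alpha_j,\beta_j))\ge0$, as required by Step 1.

**Step 5: Proof of (c).** Extend the random point of Step 2 by independent fair bits $z_1,z_2$, and let $L=\mathbb E$. Only the product condition needs checking. For two inequalities in (5),

$$\mathbb E\big[(1+e^\top\chi+\alpha)(1+e'^\top\chi+\alpha')\big]=1+e^\top e'+\mathbb E\,\Phi(\alpha,\alpha').$$

If $e,e'$ are opposite unit vectors, the two inequalities are either $1\pm\chi_i\ge0$ or a pair in (5b). The expectation is then zero, using (4) in the second case. Otherwise it is at least $\delta-2C\varepsilon-C^2\varepsilon^2\ge0$.

Each left-hand side in (5) also has mean at least $1-C\varepsilon>0$. The inequalities of $\mathcal Q$ evaluate to nonnegative constants, so all remaining products have nonnegative means. Lemma 1 gives (c).

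For rational data, use the points $\big(\frac{1-\tau^2}{1+\tau^2},\frac{2\tau}{1+\tau^2}\big)$ with $\tau=i/(2J+1)$, $i\in[2J]$, to define the angles. Then $\delta$ and a valid $C$ are computable in polynomial time. ∎

### 3.2. Representing Semialgebraic Functions

Call a symmetric matrix $M(d,t,\eta)$ *biaffine* if it is affine in $d$ for fixed $(t,\eta)$, and affine in $(t,\eta)$ for fixed $d$. We use two classical results.

- *Finiteness theorem* (Bochnak et al. 1998, Theorem 2.7.2). A closed semialgebraic set is a finite union of sets, each defined by finitely many nonstrict polynomial inequalities.
- *Truncated moment theorem* (Schmüdgen 2017, Theorem 10.1). Numbers $m_0,\dots,m_{2r}$ are the moments of a nonnegative measure on $[0,1]$ if and only if $(m_{i+j})_{i,j=0}^{r}\succeq0$ and $(m_{i+j+1}-m_{i+j+2})_{i,j=0}^{r-1}\succeq0$.

The interpolation step below is familiar from moment relaxations over finite varieties (Laurent 2007). The additional difficulty is that a defining polynomial may vanish identically at some demands. We handle this by using one measure for every subset of the polynomials.

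**Proposition 2 (Biaffine representation).** *For every compactly semialgebraic $f$, there are a bounded box $\mathcal K$ and a biaffine $M$ such that*

$$f(d)=\min\{t:\eta\in\mathcal K,\ M(d,t,\eta)\succeq0\}\qquad\forall d\in\mathbb R^m.$$

*Proof.* Let $f$ be the lower boundary of $\mathcal S$. After an affine change of the last coordinate, assume $\mathcal S\subset\mathbb R^m\times[0,1]$. Write $\mathcal S$ as a finite union of sets

$$\mathcal S_\nu=\{(d,\tau):p_{\nu i}(d,\tau)\ge0\ \ \forall i\in[\ell]\},$$

and choose $N\ge1+\sum_i\deg_\tau p_{\nu i}$ for all $\nu$.

Introduce scalars $\lambda_\nu,t_\nu$ with $\sum_\nu\lambda_\nu=1$ and $\sum_\nu t_\nu=t$. For each $\nu$ and each $I\subseteq[\ell]$, introduce a nonnegative measure $\mu_{\nu I}$ on $[0,1]$, and require

$$\int1\,\mathrm d\mu_{\nu I}=\lambda_\nu,\qquad\int\tau\,\mathrm d\mu_{\nu I}\le t_\nu,\qquad\int\Big(\tau\prod_{i\in I}p_{\nu i}(d,\tau)\Big)^2\mathrm d\mu_{\nu I}=0,\tag{6a}$$

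$$\int p_{\nu i}(d,\tau)\,q(\tau)^2\,\mathrm d\mu_{\nu I}\ge0\qquad\forall i\in I,\ \deg q\le N.\tag{6b}$$

Represent each measure by its moments up to order $4N$. All requirements then become linear matrix inequalities with coefficients polynomial in $d$. Introduce a variable for each product of a moment with a monomial in $d$, defined recursively by equations $\eta'=d_k\eta''$. This gives a biaffine, block-diagonal $M$.

*Every solution has $t\ge f(d)$.* Fix $\nu$ with $\lambda_\nu>0$, and let $I$ consist of those $i$ for which $p_{\nu i}(d,\cdot)$ is not the zero polynomial. By (6a), $\mu_{\nu I}$ is supported on at most $N$ points. Taking Lagrange interpolation polynomials in (6b) shows that each of these points satisfies $p_{\nu i}(d,\tau)\ge0$ for $i\in I$. The remaining inequalities hold trivially.

Each such point is therefore at least $f(d)$, so $f(d)$ is finite and $t_\nu\ge\lambda_\nu f(d)$. Also, $t_\nu\ge0$ when $\lambda_\nu=0$. Summing gives $t\ge f(d)$.

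*A finite value $f(d)$ is attained.* Choose $\nu$ with $(d,f(d))\in\mathcal S_\nu$. Set $\lambda_\nu=1$ and $t_\nu=f(d)$, and set the variables of the other indices to zero. Let $\mu_{\nu I}$ be the unit mass at the least $\tau\in[0,1]$ with $p_{\nu i}(d,\tau)\ge0$ for all $i\in I$.

This point is at most $f(d)$. By minimality, it is either $0$ or a zero of one of these polynomials. Hence (6) holds. All these solutions lie in one box, because the domain of $f$ is bounded. ∎

### 3.3. Assembling the Market

The polytope of Proposition 1 contains no point with binary $z$. We obtain a feasible market by combining it with the pieces of $h$ through the disjunctive formulation of Balas (1998). The weight on this polytope will behave as a binary variable without being declared one.

**Proposition 3 (Assembly).** *Let $\mathcal S_1,\dots,\mathcal S_k\subseteq\mathcal G\subset\mathbb R^m\times\mathbb R$ be nonempty polytopes, with $k\ge1$. Let $g$ and $h$ be the lower boundaries of $\mathcal G$ and $\bigcup_j\mathcal S_j$. For a biaffine $M$ and a nonempty bounded box $\mathcal K$, define*

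$$f_0(d)=\min\{t:(d,t)\in\mathcal G,\ \eta\in\mathcal K,\ M(d,t,\eta)\succeq0\}.$$

*Then some market with $k+1$ binary variables has $V^{\rm LP}=g$, $V^{\rm SDP}=\min\{f_0,h\}$, and $V=h$.*

*Proof.* Apply Proposition 1 to $\mathcal Q=\mathcal G\times\mathcal K$ and $M$, obtaining $\mathcal R$. The market has blocks $j=0,\dots,k$. Block $j$ consists of a weight $s_j\ge0$ and a point of $s_0\mathcal R$ (if $j=0$) or of $s_j\mathcal S_j$ (if $j\ge1$). These conditions are linear. Denote the demand and cost coordinates of block $j$ by $(d^j,t_j)$. We minimize $\sum_jt_j$ subject to

$$\sum_js_j=1,\qquad\sum_jd^j=d.$$

The binary variables are $s_2,\dots,s_k$ and the coordinates $z_1,z_2$ of block $0$.

**Step 1: The LP value and the true cost.** The projection of $\mathcal R$ onto $(d,t)$ is $\mathcal G$, which contains every $\mathcal S_j$. Hence $V^{\rm LP}=g$. By Proposition 1(a),

$$0\le z_i\le s_0,\qquad|2z_1-s_0|+|2z_2-s_0|\le\tfrac32s_0.\tag{7}$$

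For binary $z$, this forces $z=0$ and then $s_0=0$. An integer solution therefore selects exactly one $\mathcal S_j$, so $V=h$.

**Step 2: The upper bound.** Clearly $V^{\rm SDP}\le h$. If $f_0(d)$ is finite, use Proposition 1(c) at a minimizer, with $s_0=1$ and all other blocks zero. This gives $V^{\rm SDP}(d)\le f_0(d)$.

**Step 3: Different blocks are orthogonal.** Let $L$ be a pseudo-expectation at demand $d$. From (7), $s_0\le4(z_1+z_2)$ and $1-s_0\le1-z_i$. Thus

$$0\le L(s_0(1-s_0))\le4\sum_iL(z_i(1-s_0))\le4\sum_iL(z_i(1-z_i))=0.$$

So $L(s_j(1-s_j))=0$ for all $j\ne1$. Since $1-s_j=\sum_{i\ne j}s_i$, it follows that $L(s_is_j)=0$ whenever $i\ne j$.

Let $u$ and $v$ be linear forms in distinct blocks $i$ and $j$. For some $C$, we have $|u|\le Cs_i$ and $|v|\le Cs_j$. The four numbers $L((Cs_i\pm u)(Cs_j\pm v))$ are nonnegative and sum to zero. Each is therefore zero, and $L(uv)=0$.

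In particular, $L(us_i)=L(u)$. Moreover, $\sum_j(d^j-s_jd)=0$ on the polytope, so orthogonality makes every coordinate of $d^j-s_jd$ null.

**Step 4: The lower bound.** Put $\lambda_j=L(s_j)$. If $\lambda_j=0$, then $L(t_j)=0$. If $j\ge1$ and $\lambda_j>0$, then $(d,L(t_j)/\lambda_j)\in\mathcal S_j$, so $L(t_j)\ge\lambda_jh(d)$.

Suppose $\lambda_0>0$. For a polynomial $q$ of degree at most two in the variables of $\mathcal R$, let $\hat q$ be its degree-two homogenization by $s_0$. Define $L_0(q)=L(\hat q)/\lambda_0$. By Step 3, $L(s_0^2)=\lambda_0$ and $L(z_is_0)=L(z_i^2)$, so $L_0$ is a pseudo-expectation on $\mathcal R$.

Under $L_0$, the demand coordinates differ from $d$ by null functions. Since $M$ is biaffine, Proposition 1(b) yields

$$M(d,L_0(t),L_0(\eta))=L_0(M)\succeq0.$$

The point $(d,L_0(t),L_0(\eta))$ also lies in $\mathcal Q$. Therefore $L(t_0)=\lambda_0L_0(t)\ge\lambda_0f_0(d)$. Summing over the blocks gives $L(\sum_jt_j)\ge\min\{f_0(d),h(d)\}$. ∎

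*Proof of Theorem 1.* For necessity, $V^{\rm LP}$ and $V$ are the lower boundaries of the images, under $(d,x)\mapsto(d,c(x))$, of $\mathcal P$ and of a finite union of its faces. The pairs $(d,Y)$ satisfying (1) form a compact semialgebraic set. Its image is also compact and semialgebraic, and has lower boundary $V^{\rm SDP}$. The ordering is immediate.

For sufficiency, take $\mathcal G=\{(d,t):g(d)\le t\le R\}$, with $R$ so large that $\mathcal G$ contains the sets defining $g$, $f$, and $h$. Apply Proposition 3 to the pieces of $h$ and the representation in Proposition 2. Then $f_0=f\le h$. ∎

## 4. Realization in DCUC

We now show that the special structure of an electricity market does not restrict the value functions. We use the DCUC model of Guo et al. (2026) with one period. Each generator satisfies $P^{\min}z\le p\le P^{\max}z$ with $z$ binary. Each line has a flow limit, and its flow equals its susceptance times the angle difference. In a connected network, eliminating the angles gives the shift factor formulation.

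Call a generator a *block unit* if $P^{\min}=P^{\max}>0$. Call it *flexible* if $P^{\min}=0$ and it has no commitment-related costs, so that its offer is convex.

**Theorem 2 (Network realization).** *Consider a market with $d\ge0$ and $c\ge0$ on $\mathcal P$. There is a single-period DCUC instance with the same $V^{\rm LP}$, $V^{\rm SDP}$, and $V$, in which:*

- *$d$ is the load at $m$ designated buses, and all other loads are fixed and nonnegative;*
- *susceptances are positive, and line limits are positive and symmetric;*
- *there are $|\mathcal B|$ block units, and all other generators are flexible;*
- *one generator has marginal cost $1$, and all other costs vanish.*

The markets of Theorem 1 meet the hypothesis whenever $g\ge0$ and its domain lies in $\mathbb R^m_+$. Adding triangle inequalities on the binary variables, as Guo et al. (2026) do in their experiments, does not change their values. The reason is that in the optimal solutions constructed above, the binary variables have the moments of an actual distribution on bits.

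## 5. Implications for Pricing

This section applies the preceding results to the shape of prices, their computation, and their recovery from the dual.

### 5.1. Prices Under Tight Relaxations

A small optimality gap at every demand places no restriction on the price.

**Corollary 1 (Arbitrary price curves).** *Let $F$ be continuous and semialgebraic on $[0,1]^m$, and let $\epsilon\in(0,1)$. There is a single-period DCUC instance with two block units such that $V=1$ and $V^{\rm LP}=1-\epsilon$ on $[0,1]^m$, while the SDP price equals $\nabla F$ almost everywhere on $[0,1]^m$.*

*Proof.* On the cube, let $f(d)=\min\{t\in[1-\epsilon,1]:t-F(d)\in\epsilon\mathbb Z\}$. Since $F$ is bounded, $f$ is compactly semialgebraic. The semialgebraic function $f-F$ takes finitely many values, so it is locally constant almost everywhere. Apply Theorems 1 and 2. ∎

In these instances, both the true marginal cost and the convex hull price at the designated buses are zero for interior demands.

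One can also take $f$ strictly concave with values in $[1-\epsilon,1]$. Then $V^{\rm SDP}$ has no subgradient at any interior demand. The lost opportunity cost bound of Guo et al. (2026, Theorem 2), which requires a subgradient, applies at none of these demands, however small the gap is.

### 5.2. Computing Prices

Polynomial-time SDP algorithms return approximately feasible and approximately optimal solutions. The next result shows why this need not determine the price. The problem PosSLP asks whether an integer, given by a circuit over $\{+,-,\times\}$ with input $1$, is positive (Allender et al. 2009). It is not known to belong to NP.

**Corollary 2 (Hardness).** *Consider rational single-period DCUC instances with two block units and one variable load, for which $V=1$ and $V^{\rm LP}=0$ on $[0,1]$.*

*(a) Distinguishing SDP price $0$ from SDP price $1$ at $d=1/2$ is PosSLP-hard. It is also at least as hard as deciding exactly whether a rational linear matrix inequality has a solution in a given box.*

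*(b) There are instances of size polynomial in $n$ whose SDP price at $d=1/2$ is $2^{2^n}$.*

By (b), no polynomial-time algorithm can output the SDP price in ordinary binary notation, even to within a constant factor.

### 5.3. Existence of Dual Prices

Strong duality does not ensure that the dual optimum is attained, and attainment turns out to be restrictive. Let $Y$ be optimal in (1), with first moments $\bar x$ and Gram vectors $\mathbf v_0,\mathbf v_1,\dots$. For $i\in\mathcal B$, define

$$\mathcal W_i=\operatorname{span}\{\mathbf v_l:l\in\mathcal B,\ X_{il}=0\}.$$

Call $i$ *pinned* if $\mathbf v_i=0$ or $\mathbf v_0-\mathbf v_i\in\mathcal W_i$. Every binary variable with $\bar x_i\in\{0,1\}$ is pinned. A fractional one can be pinned only if $X_{il}=0$ for another fractional binary variable $l$.

**Theorem 3 (Dual prices are LP prices).** *Suppose that a dual solution attains $V^{\rm SDP}(d)$. Fix the pinned variables at their values in $\bar x$, and relax the other binary variables. Then $\bar x$ solves the resulting LP, and the dual price (2) is a subgradient of that LP's value function at $d$. In particular:*

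*(a) if $V^{\rm SDP}(d)=V(d)$, every dual price is a fixed-binary price;*

*(b) if $|\mathcal B|=2$ and $V^{\rm LP}(d)<V^{\rm SDP}(d)<V(d)$, the dual optimum is not attained.*

Part (b) also holds for the networks with two block units given by Theorem 2. Dual prices can thus fail to exist on an open set of demands where the SDP price is smooth.

Part (a) is consistent with Tables 1 and 3 of Guo et al. (2026), although those use a modified relaxation. In 12 of the 13 instances with a reported gap of 0.0%, the lost opportunity costs under the two pricing schemes differ by less than 2.5%.

The gradient remains the appropriate price when the dual optimum is not attained, because formula (2) recovers it in the limit of small feasibility tolerances.

**Proposition 4 (Vanishing tolerance).** *Allow an absolute error of $\tau>0$ in each equation of (1a). For every $d$ with $V^{\rm SDP}(d)<\infty$, the resulting problem has an optimal dual solution. For almost every such $d$, its dual prices converge to $\nabla V^{\rm SDP}(d)$ as $\tau\downarrow0$.*

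## 6. Conclusion

Apart from semicontinuity and boundedness, semialgebraicity is the only general property of the SDP value function. This remains true for a single period, two nonconvex generators, and an arbitrarily small gap.

Our instances are worst-case constructions. They may be large, they contain saturated lines and two units that no feasible dispatch commits, and only the designated loads vary. They therefore do not contradict the favorable results reported on benchmark networks. They do show that a guarantee for SDP prices needs assumptions beyond tightness and a small number of nonconvex participants. We do not know which value functions arise on a single bus or on a radial network.

## Appendix

### A. Proofs for Section 2

*Proof of Lemma 1.* Products with the constant $1$ place the point $L(x)$ in the polytope, which is therefore nonempty. By Farkas' lemma, every affine function that is nonnegative on it is a nonnegative combination of the defining inequalities and $1$. This proves the first claim.

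Identify $L$ with its moment matrix $Y$. Nonnegativity on squares means $Y\succeq0$. Given this, (1a) says that each $a_j^\top x-b_j(d)$ is null. Together with $Y\ge0$, this is the product condition for the standard form. The bounds in (1b) are redundant, since $L(x_i^2)\le U_iL(x_i)\le U_i^2$. ∎

*Proof of Lemma 2.* Let $\sigma\in\{z,1-z\}$. If $L(\sigma)=0$, then $\sigma$ is null. Otherwise, the product condition places $L(\sigma x)/L(\sigma)$ in $\mathcal P(d)$. Its binary coordinates are integral, because $L(z(1-z))=0$. Thus $L(x)$ is a convex combination of feasible dispatches. ∎

### B. Proofs for Section 4

*Proof of Theorem 2.* **Step 1: A normal form.** Scale each defining inequality $\sigma\ge0$ of $\mathcal P$ so that $\sigma\le2$ on $\mathcal P$. Let $\theta$ collect the functions $\sigma-1$ and the coordinates of $(d,x)$, the latter scaled into $[-1,1]$. This identifies $\mathcal P$ affinely with the intersection of a cube $[-1,1]^N$ and an affine subspace.

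We impose the following equations on $\theta$:

- the equations of that subspace;
- the demand coordinates equal the given $d_k$;
- each binary $x_i$ equals the output of its own block unit of size $1$;
- $c(x)$ equals the output of a large flexible generator with marginal cost $1$.

Add coordinates $\theta_+,\theta_-,\bar\theta_i\in[-1,1]$ with

$$\theta_+=1,\qquad2\theta_++\theta_-=1,\qquad\theta_i+\bar\theta_i+\theta_+=1.$$

These supply the constants $\pm1$ and the negative of every coordinate. Every equation, including these three types, can now be written as

$$\sum_iB_{ji}\theta_i+p_j=\delta_j+1,\qquad B_{ji}\ge0.\tag{8}$$

Here $\delta_j$ is $0$ or some $d_k$, and $p_j$ is either absent or the output of one of the generators above. Each $d_k$ and each generator occurs in exactly one equation.

**Step 2: The network.** Create a reference bus with angle $0$. For each coordinate $\theta_i$, create a bus joined to the reference by a line with susceptance $1$ and limit $1$. Its angle is then confined to $[-1,1]$. Give each of these buses, including the reference, a load $K$ and a costless flexible generator of capacity $2K$.

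For each equation $j$, create a bus with load $\delta_j$ and with the generator $p_j$, if present. When $B_{ji}>0$, join it to bus $i$ by a line with susceptance $B_{ji}$ and limit $2B_{ji}$. Finally, create an auxiliary bus with load $2$ and no generator. Join it to bus $j$ and to the reference by lines with susceptance $1$ and limit $1$.

Both lines into the auxiliary bus must deliver one unit. Hence bus $j$ has angle $0$, and its balance equation is exactly (8). Conversely, every solution of (8) in the cube respects all line limits. For large $K$, the costless generators balance the remaining buses, with outputs affine in $\theta$.

**Step 3: The value functions.** For each $d$, we now have cost-preserving affine maps in both directions between $\mathcal P(d)$ and the LP feasible set of the network. The map into the network sets all flexible commitments to $1$, and all startup and shutdown variables to $0$.

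Under either map $T$, each binary coordinate of the image equals $0$, $1$, or a binary coordinate of the argument. Thus $T$ preserves integer feasibility. It also carries each pseudo-expectation $L$ to a pseudo-expectation $q\mapsto L(q\circ T)$. All three values therefore coincide. ∎

### C. Proofs for Section 5

*Proof of Corollary 2.* Use Proposition 3 with $\mathcal G=[0,1]^2$ and $\mathcal S_1=[0,1]\times\{1\}$, followed by Theorem 2. Both constructions take polynomial time.

Given a linear matrix inequality in $\eta\in\mathcal K$, append the constraint $t\ge d$. On $[0,1]$, the SDP value is $d$ if the given inequality is feasible, and $1$ otherwise. This proves the second claim in (a).

To encode circuits within a box, suppose that variables $p,p'$ are already forced to equal $a,a^2$, and that $|y|\le1$. Taking a Schur complement gives

$$\begin{pmatrix}1&p&y\\p&p'&w\\y&w&1\end{pmatrix}\succeq0\quad\Longleftrightarrow\quad w=ay.\tag{9}$$

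Given forced pairs $(a,a^2)$ and $(b,b^2)$ in $[-1,1]^2$, three uses of (9) force $ab$, $ab^2$, and $a^2b^2$. Linear equations then force $(a\pm b)/2$ and its square. Thus a polynomial-size linear matrix inequality, with all variables in $[-1,1]$, evaluates any circuit with these operations and rational inputs in $[-1,1]$.

Represent each gate of a PosSLP circuit as a ratio $a/b$ with $b>0$, starting from $(1,1)$. Use $(aa',bb')$ for products and $((ab'\pm a'b)/2,\ bb'/2)$ for sums and differences. Subtract $1$ from the output and require the resulting numerator to be nonnegative. The system is feasible exactly when the original integer is positive. This completes (a).

For (b), force $a=2^{-2^n}$ by repeated squaring, and use (9) to impose $a(t-\frac12)=d-\frac12$. Near $d=1/2$, the SDP value is $\frac12+(d-\frac12)/a$. ∎

*Proof of Theorem 3.* Write $b_j=b_j(d)$ and $\bar c=\nabla c-\sum_jr_ja_j$. For every matrix satisfying (1b), with Gram vectors $\mathbf v_i$, dual feasibility gives

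$$c(x)-\sum_jr_j(a_j^\top x-b_j)-\sum_j\omega_j\Big\|\sum_ia_{ji}\mathbf v_i-b_j\mathbf v_0\Big\|^2\ \ge\ V^{\rm SDP}(d).$$

At the optimal $Y$, equality holds and the norms vanish. Any $O(\epsilon)$ perturbation of its Gram vectors that preserves (1b) therefore satisfies

$$\bar c^\top(x-\bar x)\ge-O(\epsilon^2).\tag{10}$$

*Continuous variables.* Replacing $\mathbf v_i$ by $(1-\epsilon)\mathbf v_i$ shows that $\bar c_i\le0$ if $\bar x_i>0$. If $\bar x_i<U_i$, then $\|\mathbf v_i\|^2\le U_i\bar x_i<U_i^2$. We may then replace $\mathbf v_i$ by $\mathbf v_i+\epsilon\mathbf v_0$, so $\bar c_i\ge0$. The same bound shows that $\mathbf v_i=\bar x_i\mathbf v_0$ when $\bar x_i\in\{0,U_i\}$.

*Binary variables that are not pinned.* Let $\mathbf w$ be the projection of $\mathbf v_0$ onto $\mathcal W_i^\perp$. The vectors $\mathbf v_i$ and $\mathbf w-\mathbf v_i$ are nonzero and orthogonal. So $\mathbf v_i$ lies on a circle in $\mathcal W_i^\perp$ with diameter $[0,\mathbf w]$, and is not an endpoint of that diameter. Every point $\mathbf v$ of this circle satisfies $\|\mathbf v\|^2=\langle\mathbf v,\mathbf v_0\rangle$.

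Move $\mathbf v_i$ a distance $\epsilon$ along the circle, in either direction. This changes $x_i$ at a nonzero rate. For small $\epsilon$, it keeps the products with $\mathbf v_0$ and with all binary vectors nonnegative.

Next, add $K\epsilon\mathbf v_0$ to each continuous $\mathbf v_l$ with $0<\bar x_l<U_l$. Since $\bar x_i>0$, a large fixed $K$ keeps all remaining products nonnegative. These additions do not affect the left side of (10), because $\bar c_l=0$. Hence $\bar c_i=0$.

We have shown that $\bar x$ minimizes the LP Lagrangian over the variable bounds, with the pinned variables fixed. It also satisfies the equations. So $\bar x$ is optimal and $r$ is an optimal multiplier vector, which gives the subgradient claim.

For (a), take $Y$ to be the rank-one matrix of an optimal dispatch. All binary variables are then pinned.

For (b), suppose that the dual optimum is attained. If neither variable is pinned, then $V^{\rm SDP}(d)=V^{\rm LP}(d)$. Otherwise, say $z_1$ is pinned. Then $\mathbf v_1\in\{0,\mathbf v_0\}$, or $\mathbf v_0-\mathbf v_1=\lambda\mathbf v_2$ with $\mathbf v_2\ne0$ orthogonal to $\mathbf v_1$. In the last case, taking the product with $\mathbf v_2$ gives $\lambda=1$. In every case, Lemma 2 with $z=z_2$ gives $V^{\rm SDP}(d)=V(d)$. Both conclusions contradict the hypothesis.

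For the networks of Theorem 2, use an optimal $Y$ obtained from the map in Step 3 of that proof. All other binary variables are then constant, and fixing them does not change $V^{\rm LP}$. The same argument applies. ∎

*Proof of Proposition 4.* Denote the perturbed value by $V_\tau(d)$. Take independent variables that are fair bits for $i\in\mathcal B$ and uniform on $[0,U_i]$ otherwise. Mixing a feasible $Y$ with a small weight of their moment matrix gives a Slater point, so the dual optimum is attained.

The dual feasible set does not depend on $d$. The objective of a fixed optimal dual solution is therefore a smooth minorant of $V_\tau$ that touches it at $d$. Hence (2) equals $\nabla V_\tau(d)$ wherever this gradient exists. Also, $V_\tau\to V^{\rm SDP}$ pointwise, since (1b) defines a compact set.

We may restrict $d$ to the interior of the domain, whose boundary has measure zero. The function $(d,\tau)\mapsto V_\tau(d)$ is semialgebraic, so it is differentiable outside a semialgebraic set of dimension at most $m$. For almost every $d$, only finitely many $\tau$ are exceptional. For such $d$, each $\partial_kV_\tau(d)$ is semialgebraic in $\tau$, and so has a limit in $[-\infty,\infty]$ as $\tau\downarrow0$.

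Suppose that this limit exceeds $\partial_kV^{\rm SDP}(d)$ on a set of positive measure. Then, for some integer $N$, the semialgebraic set of $d$ at which the derivatives exist and

$$\partial_kV_\tau(d)\ge\partial_kV^{\rm SDP}(d)+1/N\qquad\forall\tau\in(0,1/N)$$

has positive measure, and therefore contains a ball. Apply the mean value theorem to $V_\tau-V^{\rm SDP}$ on a segment in this ball parallel to the $k$th axis. The result contradicts pointwise convergence at the endpoints. The opposite inequality is excluded in the same way. ∎
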